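\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\bb}{\bm{\beta}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\y}{\bm{y}}
\newcommand{\e}{\bm{e}}
\newcommand{\I}{\bm{I}}
\newcommand{\Pj}{\bm{P}}
\newcommand{\one}{\bm{1}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\ror}{r_{\mathrm{or}}}
\newcommand{\rst}{r_{\mathrm{stat}}}
\newcommand{\rfa}{r_{\mathrm{fast}}}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

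\title{A Critical Group Size for Grouped Regression with Gaussian Design: Exact Minimax Risk, Fast Selection, and a Reduction from Sparse PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when fast group selection can be as accurate as an exhaustive search over models. We consider linear regression on $G$ independent groups of $m$ Gaussian covariates, of which $s$ groups are active. Both $s$ and $G/s$ diverge, and the sample size is proportional to $s\{m+\log(G/s)\}$ and exceeds $sm$ by a constant factor. We find the exact limit, in probability, of the minimax prediction error. We also introduce a polynomial-time stagewise estimator that adapts to the sparsity, the noise level and the within-group covariances. There is a critical group size, $m=c_*\log(G/s)$ with $c_*=2/(1-\log 2)\approx 6.52$. At or above it, our estimator attains the risk of an oracle that knows the active groups. Below it, no estimator attains the oracle risk, and the minimax risk is strictly smaller than our polynomial-time bound. For $s\le G^{1-c}$, we prove by a reduction that no polynomial-time estimator improves on that bound, provided that sparse PCA with a negative binary $k$-sparse spike in dimension $p$ is hard with $O(k\log p)$ samples. Under this hypothesis, a statistical--computational gap exists exactly when the groups are smaller than the critical size.
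\end{abstract}

\section{Introduction}

\subsection{Regression with Grouped Variables}

Covariates often enter a model in blocks, such as the levels of a factor or the genes in a pathway. With $G$ blocks of size $m$, the model is
\begin{equation}\label{model}
\Y=\sum_{g=1}^G \X_g\bb_g+\sigma\bm\varepsilon,\qquad \bm\varepsilon\sim\N_n(\bm 0,\I_n),
\end{equation}
where $\X_g$ is $n\times m$ and at most $s$ of the vectors $\bb_g$ are nonzero. The standard estimator is the group lasso \cite{YL}. For well-conditioned designs, the optimal rate is of order $\sigma^2s\{m+\log(G/s)\}/n$; see \cite{LPTV}. The first term pays for estimating the active groups and the second for finding them.

A Bayesian analysis of \eqref{model} places a point-mass spike-and-slab prior on each group, which gives a posterior over $2^G$ models. To avoid exploring this space, Bai, Moran, Antonelli, Chen and Boland \cite{SSGL} extended the spike-and-slab lasso \cite{RG} to groups and computed a local mode by block coordinate ascent. In their main experiments, this fast procedure came close to the point-mass posterior and often improved on the group lasso. Their contraction theory concerns the full posterior, has unspecified constants, and requires $m=O(\log G/\log n)$. It leaves open the question behind those experiments: \emph{when can a fast algorithm match exhaustive model search, and how much must it lose otherwise?}

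\subsection{Fast and Exhaustive Selection}

With a Gaussian design, fast and exhaustive methods have the same rate when $n$ is large, so rates do not answer this question. We instead compute limiting risks when $sm/n$ and $2s\log(G/s)/n$ converge to constants. This regime is a realistic one. In the first comparison of methods in \cite{SSGL}, the first ratio is between $0.08$ and $0.16$, and the second is about $0.35$.

Much is known for $m=1$. The minimax risk is $(2+o(1))\sigma^2 s\log(G/s)/n$ when $s\log G=o(n)$ \cite{SC}, and it grows exponentially in $s\log(G/s)/n$ when that ratio is large \cite{Ver}. The noise sensitivity of the lasso was found in \cite{DMM}. For binary coefficients there is an all-or-nothing statistical threshold \cite{RXZ}, and a computational barrier near $n=2s\log(G/s)$ is supported by landscape arguments \cite{GZ} and by low-degree bounds for detection \cite{FP,AV}. The reductions from negatively spiked sparse PCA in \cite{BDT,KKMR} establish polynomial gaps for correlated designs, but do not address this constant for independent covariates.

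For groups, the closest work is by Donoho, Johnstone and Montanari \cite{DJM}. With $m$ fixed and $s$ proportional to $G$, they relate the phase transition of message passing to a minimax denoising risk. They also show that a James--Stein denoiser brings this transition towards $n=sm$ as $m\to\infty$. Their analysis does not give the minimax regression risk, a critical group size, or a lower bound for all efficient algorithms.

We obtain these three results for independent Gaussian groups, in the proportional regime \ref{A1}--\ref{A3} below. Our contributions are the following.
\begin{enumerate}
\item We give an adaptive polynomial-time estimator whose limiting risk is at most that of least squares in dimension $s\max(m,a)$, where $a-m\log(1+a/m)=2\log(G/s)$. The costs of estimation and search combine through a maximum.
\item We determine the exact minimax risk. It equals the oracle risk if and only if the limit of $m/\log(G/s)$ is at least $2/(1-\log2)$. In that case our fast estimator attains it.
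\item For smaller groups and $s\le G^{1-c}$, we show that any estimator that improves on our fast bound can be used to recover a negative sparse spike from $O(k\log p)$ samples. The reduction preserves the leading constant, and it includes the case $m=1$.
\end{enumerate}

Section \ref{sec:risks} defines the limiting risks and compares them. Section \ref{sec:alg} gives the algorithm, and Section \ref{sec:theory} states the main theorems. All proofs are in Appendix \ref{app}.

\subsection{Notation}

We write $L=\log(G/s)$, and $\|\cdot\|$ is the Euclidean or operator norm. For a set $T$ of groups, $\Pj_T$ is the projection onto the columns of $\X_T$, and $\Pj_T^\perp=\I-\Pj_T$. We put $\RSS(T)=\|\Pj_T^\perp\Y\|^2$ and $\e_T=\Pj_T^\perp\Y/\|\Pj_T^\perp\Y\|$. The least squares estimator supported on $T$ is $\widehat\bb{}^T$. The density of $\N(\bm0,v\I)$ is $\phi_v$.

\section{The Three Risks}\label{sec:risks}

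We make the following assumptions as $n\to\infty$.
\begin{enumerate}[label=(A\arabic*)]
\item The matrices $\X_g$ and the noise are independent. The rows of $\X_g$ are i.i.d.\ $\N_m(\bm0,\bm\Sigma_g)$, where $\bm\Sigma_g$ is any positive definite matrix.\label{A1}
\item $s\to\infty$ and $L\to\infty$.\label{A2}
\item $sm/n\to\omega\in[0,1)$ and $2sL/n\to\eta\in[0,\infty)$, with $\omega+\eta>0$.\label{A3}
\end{enumerate}
The relative group size is $\mu=\lim m/L=2\omega/\eta\in[0,\infty]$. The loss is the out-of-sample prediction error
\[
\mathcal L(\widehat\bb,\bb)=\sum_{g=1}^G\|\bm\Sigma_g^{1/2}(\widehat\bb_g-\bb_g)\|^2 .
\]

\begin{definition}
A sequence of estimators has risk at most $r$ if, for every $\epsilon>0$,
\[
\sup\ \PP\{\mathcal L(\widehat\bb,\bb)>(r+\epsilon)\sigma^2\}\to0 .
\]
The supremum is over $\sigma>0$, the covariances, and all $\bb$ with at most $s$ nonzero groups.
\end{definition}

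No upper or lower bound is placed on the nonzero coefficients. For $a\ge0$, let
\[
\psi_\kappa(a)=a-\kappa\log(1+a/\kappa)\quad(\kappa>0),\qquad \psi_0(a)=a,
\]
and let $\alpha(\kappa,\cdot)$ be the inverse of $\psi_\kappa$. Put $a_*=\alpha(\omega,\eta)$ and $\delta=\max(\omega,a_*)$. The first two risks are
\begin{equation}\label{rfast}
\ror=\frac{\omega}{1-\omega},\qquad \rfa=\frac{\delta}{1-\delta},
\end{equation}
with $\rfa=\infty$ when $\delta\ge1$. Here $\ror$ is the risk of least squares on the true groups.

For the third, define for $\nu>0$, $\kappa\ge0$ and $0\le\rho<1$,
\begin{equation}\label{Idef}
\cI(\nu,\kappa,\rho)=\sup_{0\le q<1}\big[-\nu\log(1-\rho q)+\kappa\{q+\log(1-q)\}\big].
\end{equation}
Let $\nu_u=1-(1-u)\omega$. Call $(u,\rho)\in[0,1]\times[0,1)$ \emph{feasible} if $\cI(\nu_u,u\omega,\rho)\le u\eta$, and set
\begin{equation}\label{rstat}
\rst=\max_{(u,\rho)\ \mathrm{feasible}}\ \frac1{\nu_u(1-\rho)}-1 .
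\end{equation}
In this formula, a fraction $1-u$ of the active groups is found, and fitting them leaves $\nu_un$ degrees of freedom. The other active groups account for a fraction $\rho$ of the residual variance. Feasibility says that their log Bayes factor, $n\cI/2$, does not exceed the cost $usL$ of locating them.

\begin{proposition}[critical group size]\label{prop:compare}
Let $c_*=2/(1-\log2)$. The maximum in \eqref{rstat} is attained and finite. If $\mu\ge c_*$, then $\ror=\rst=\rfa$. If $\mu<c_*$, then $\ror<\rst<\rfa$.
\end{proposition}

\begin{remark}
If $m=o(L)$, then $\omega=0$. In that case $\rst=e^\eta-1$, whereas $\rfa=\eta/(1-\eta)$ for $\eta<1$ and $\rfa=\infty$ for $\eta\ge1$.
\end{remark}

\section{Stagewise Spike-and-Slab Selection}\label{sec:alg}

Given a current model $T$, define for $g\notin T$
\begin{equation}\label{stat}
z_g=n\|\Pj_{\{g\}}\e_T\|^2,\qquad B_g=\tfrac12\psi_m\big((z_g-m)_+\big).
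\end{equation}
For a vector of squared norm $z_g$, the quantity $B_g$ is the log Bayes factor of $\N_m(\bm0,(1+\gamma)\I)$ against $\N_m(\bm0,\I)$, maximized over the slab variance $\gamma\ge0$. We compare it with the decreasing thresholds
\[
\lambda_k=\ell_k+\log\ell_k,\qquad \ell_k=\log(50G/k),\qquad k=1,\dots,G.
\]
To first order, $\lambda_k$ is the negative log prior odds when the mixing proportion is $k/G$.

\medskip
\noindent\textbf{Algorithm 1.} Start from $T=\emptyset$ and repeat the following steps.
\begin{enumerate}
\item If $\RSS(T)=0$, stop. Otherwise compute $B_g$ for all $g\notin T$.
\item Find the largest $k\ge1$ such that at least $k$ of these groups have $B_g\ge\lambda_k$. If there is no such $k$, stop.
\item Add the groups with $B_g\ge\lambda_k$ to $T$. There are exactly $k$ of them.
\end{enumerate}
Return the least squares estimator $\widehat\bb{}^T$.
\medskip

The algorithm does not use $s$, $\sigma$ or the $\bm\Sigma_g$. It almost surely has at most $\lceil n/m\rceil$ stages, so it runs in polynomial time. Step 2 is a step-up rule of Benjamini--Hochberg type \cite{BH,ABDJ}, and it plays the role of the adaptive mixing proportion in \cite{SSGL}. Stagewise pursuit with false discovery thresholds was proposed in \cite{StOMP}, and greedy pursuit of blocks in \cite{EKB}. Our contribution here is the calibration for groups and its sharp analysis.

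\section{Asymptotic Theory}\label{sec:theory}

\subsection{Risk of the Stagewise Estimator}

\begin{theorem}[polynomial-time risk]\label{thm:fast}
Assume \ref{A1}--\ref{A3} and $\delta<1$. Then Algorithm 1 has risk at most $\rfa$. If $\sigma=0$, it returns $\bb$ exactly with probability tending to one, uniformly in $\bb$.
\end{theorem}

\begin{remark}
The corresponding dimension for the optimally tuned group lasso is the Gaussian distance $\inf_\lambda\{s(m+\lambda^2)+(G-s)\E(\chi_m-\lambda)_+^2\}$; see \cite{OTH,DJM}. To first order, the best $\lambda^2$ is the upper $s/G$ quantile of $\chi^2_m$. This gives $2\omega+a_*$ in place of $\max(\omega,a_*)$, which is three times as large at the critical size. This comparison is not used in our proofs.
\end{remark}

For very sparse noiseless models, large groups can be selected with no extra observations at all.

\begin{proposition}[recovery from $sm$ observations]\label{prop:exact}
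Assume \ref{A1}, $\sigma=0$, $s\to\infty$, $\log s=o(\log G)$, and $m\ge(c_*+\epsilon)\log G$ for a fixed $\epsilon>0$. Let $\bb$ be fixed with exactly $s$ nonzero groups, and let $n\ge sm$. Start from $T=\emptyset$ and add the group with the largest $z_g$, $s$ times. Then $\widehat\bb{}^T=\bb$ with probability tending to one, uniformly in $\bb$.
\end{proposition}

With $n<sm$, recovery is impossible even when the active groups are known.

\subsection{The Exact Minimax Risk}

\begin{theorem}[minimax risk]\label{thm:minimax}
Assume \ref{A1}--\ref{A3}, and allow estimators to know $s$, $\sigma$ and the $\bm\Sigma_g$. There is an estimator with risk at most $\rst$. Conversely, for every $\sigma>0$, all covariances and every $\epsilon>0$,
\[
\inf_{\widehat\bb}\ \sup_{\bb}\ \PP\{\mathcal L(\widehat\bb,\bb)\ge(\rst-\epsilon)\sigma^2\}\to1,
\]
where $\bb$ ranges over vectors with at most $s$ nonzero groups.
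\end{theorem}

After an initial subset selection, the optimal estimator repeatedly applies a point-mass spike-and-slab prior to the residual and adds the most probable model. Each step is an exhaustive search. By Proposition \ref{prop:compare}, this search gains nothing over Algorithm 1 when $\mu\ge c_*$.

\subsection{Computational Limits}

For $\mu<c_*$, we relate any improvement on $\rfa$ to sparse PCA with a negative spike.

\begin{definition}
In the problem $\mathrm{NPCA}(N,p,k,\vartheta)$, a uniformly random $k$-subset $H$ of $\{1,\dots,p\}$ defines $\bm v=\one_H/\sqrt k$. We observe $N$ independent draws from $\N_p(\bm0,\I-\vartheta\bm v\bm v^\top)$. An algorithm weakly recovers the spike if it returns a unit vector $\widehat{\bm v}$ such that $|\langle\widehat{\bm v},\bm v\rangle|$ exceeds a positive constant with probability tending to one.
\end{definition}

We count operations on real numbers. This includes sampling from standard distributions and evaluating the Bessel function in \eqref{LR} below.

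\begin{theorem}[reduction]\label{thm:reduction}
Assume \ref{A1}--\ref{A3}, $\mu<c_*$, and $s\le G^{1-c_0}$ for some $c_0>0$. Suppose that an estimator, which may know $s$, $\sigma$ and the $\bm\Sigma_g$, has risk at most $r<\rfa$. Then there are constants $c,\rho\in(0,1)$ for which the following holds. With
\[
N=n-2,\qquad p=\lceil se^{cL}\rceil,\qquad k=s-\lceil s/L\rceil,\qquad \vartheta=\frac{k\rho}{s-(s-k)\rho},
\]
the spike in $\mathrm{NPCA}(N,p,k,\vartheta)$ can be weakly recovered by one call to the estimator and a number of further operations that is polynomial in $p$.
\end{theorem}

Here $G\le p^{1/c}$, $N=O(k\log p)$ and $\vartheta\to\rho$. Also $p\ge k^{1+c'}$ for some $c'>0$. Theorem \ref{thm:reduction} is unconditional. It gives a lower bound under the following hypothesis.

\begin{enumerate}[label=(H)]
\item No randomized polynomial-time algorithm weakly recovers the spike along a sequence with $k\to\infty$, $p\ge k^{1+c}$ for some $c>0$, $N=O(k\log p)$, and $\vartheta$ converging in $(0,1)$.\label{H}
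\end{enumerate}

\begin{corollary}\label{cor}
Assume \ref{A1}--\ref{A3}, $s\le G^{1-c_0}$ and \ref{H}. The smallest risk attainable in polynomial time is $\rfa$. It equals the minimax risk if and only if $\mu\ge 2/(1-\log2)$.
\end{corollary}

In particular, for $m=1$ and $n\sim Cs\log(G/s)$, the corollary says that a finite risk is attainable in polynomial time if and only if $C>2$.

Variants of \ref{H} appear in \cite{BKW,BB,BDT,KKMR}. Known efficient methods need about $\min(k^2,p)$ samples, which is far more than \ref{H} excludes. We record low-degree evidence for our version, using the formula of \cite{BKW}.

\begin{proposition}\label{prop:lowdeg}
Let $k\to\infty$, $k\le p^{1/2-c}$ for some $c>0$, $N=O(k\log p)$, $\vartheta\in(0,1)$ and $D=o(k\log p)$. Project the likelihood ratio of $\mathrm{NPCA}(N,p,k,\vartheta)$ against standard Gaussian data onto polynomials of degree at most $D$. The squared norm of this projection tends to one.
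\end{proposition}

Weak recovery would give a consistent test, by checking the variance along $\widehat{\bm v}$ on fresh samples. Proposition \ref{prop:lowdeg} covers the instances in Theorem \ref{thm:reduction} whenever $s=G^{o(1)}$. It is evidence for \ref{H} and not a proof of it.

\section{Discussion}

For independent Gaussian groups in the proportional regime, one constant settles two questions. Groups of size at least $c_*\log(G/s)$ can be selected at no asymptotic cost, and a fast algorithm does so. For smaller groups, selection has a statistical cost. Under \ref{H} and for $s\le G^{1-c_0}$, it has a strictly larger computational cost. Equations \eqref{rfast} and \eqref{rstat} give both costs exactly.

The computational lower bound applies to any polynomial-time implementation of the spike-and-slab group lasso. We have not shown that the coordinate ascent of \cite{SSGL} attains $\rfa$. Our proofs also use equal group sizes, independence between groups and Gaussian covariates, so they do not cover the spline designs of additive models. It would be interesting to know whether the same critical number of basis functions appears there.

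\appendix
\section{Proofs of Main Results}\label{app}

Replacing $(\X_g,\bb_g)$ by $(\X_g\bm\Sigma_g^{-1/2},\bm\Sigma_g^{1/2}\bb_g)$ changes neither the statistics \eqref{stat} nor the loss of least squares. We therefore take $\bm\Sigma_g=\I$, so that the loss is $\|\widehat\bb-\bb\|^2$. Let $S$ be a set of exactly $s$ groups that contains the support of $\bb$. Groups outside $S$ are called \emph{null}. ``With high probability'' means with probability tending to one, uniformly in $(\bb,\sigma)$. Assumptions \ref{A2}--\ref{A3} imply $s=o(n)$ and $m=o(n)$.

\subsection{Preliminary Lemmas}

\begin{lemma}\label{lem:fun}
\begin{enumerate}[label=(\alph*)]
\item The function $\alpha$ is continuous on $[0,\infty)^2$, homogeneous of degree one, and concave and increasing in its second argument.
\item If a unit vector $\e$ is independent of $\X_g$, then $\PP\{n\|\Pj_{\{g\}}\e\|^2\ge m+\alpha(m,2\lambda)\}\le e^{-\lambda}$ for $\lambda>0$.
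\item The function $\cI$ is continuous and strictly increasing in $\rho$. It satisfies $\cI(\nu,t\kappa,t\rho)\le t\,\cI(\nu,\kappa,\rho)$ for $t\in[0,1]$. For $\rho>0$,
\begin{gather}
\psi_\kappa(\nu\rho)<\cI(\nu,\kappa,\rho)\le\psi_\kappa\{\nu\rho/(1-\rho)\},\label{sandwich}\\
\cI(\nu,\kappa,\rho)\ge-(\nu-\kappa)\log(1-\rho)-\nu\log2.\label{blow}
\end{gather}
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\psi_\kappa(a)$ is jointly continuous and homogeneous. In $a$ it is convex, strictly increasing and unbounded. This gives (a).

In (b), $\|\Pj_{\{g\}}\e\|^2$ is a beta variable whose product with an independent $\chi^2_n$ is $\chi^2_m$. By Jensen's inequality, the moment generating function of $n\|\Pj_{\{g\}}\e\|^2$ is at most that of $\chi^2_m$. Chernoff's bound at $m+a$ is then $e^{-\psi_m(a)/2}$.

For (c), $\cI$ is locally Lipschitz in $(\nu,\rho)$, uniformly in $\kappa$. It is finite, convex and lower semicontinuous in $\kappa\in[0,\infty)$, and hence continuous. Substitute $(t\kappa,t\rho)$ in \eqref{Idef}. For each $q$ the result is convex in $t$ and vanishes at $t=0$, which gives the scaling inequality. That inequality and the positivity of $\cI$ for $\rho>0$ are consistent with the following direct bounds. We have
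\[
\psi_\kappa(a)=\sup_{0\le q<1}[aq+\kappa\{q+\log(1-q)\}],\qquad \rho q<-\log(1-\rho q)\le\frac{\rho q}{1-\rho}\quad(0<q\le1),
\]
and the first supremum is approached at $q=a/(a+\kappa)$. This proves \eqref{sandwich}. In particular $\cI>0$ for $\rho>0$, so its supremum is approached at a positive $q$, and $\cI$ is strictly increasing in $\rho$. Taking $q=\rho$ proves \eqref{blow}.
\end{proof}

For a model $T$, put
\[
R=S\setminus T,\quad u=|R|/s,\quad n_T=n-m|T|,\quad v_T=\sigma^2+\|\bb_R\|^2,\quad \rho_T=\|\bb_R\|^2/v_T .
\]
Let $\cT_f=\{T:|T\setminus S|\le f\}$. We repeatedly use $\binom Gj\le(eG/j)^j\le e^{jL+s}$. If $f=o(s)$, it shows that $|\cT_f|=e^{o(n)}$. Also $n_T=\nu_un+o(n)$ on $\cT_f$.

\begin{lemma}\label{lem:ls}
Let $f=o(s)$. With high probability, uniformly over $T\in\cT_f$ with $v_T>0$,
\begin{align}
\RSS(T)&=v_T\{n_T+o(n)\},\label{rss}\\
\sigma^2+\|\widehat\bb{}^T-\bb\|^2&=v_T\{\nu_u^{-1}+o(1)\},\label{loss}\\
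\|\X_R^\top\e_T\|^2&=\rho_Tn_T+m|R|+o(n).\label{score}
\end{align}
\end{lemma}

\begin{proof}
Fix $T$. The vector $\bm W=\X_R\bb_R+\sigma\bm\varepsilon$ is $\N(\bm0,v_T\I)$ and is independent of $\X_T$. Hence $\RSS(T)/v_T\sim\chi^2_{n_T}$. The error on $T$ is $\X_T^+\bm W$, and $\|\X_T^+\bm W\|^2/v_T$ has the law of $\chi^2_{m|T|}/\chi^2_{n_T+1}$. Given $\bm W$ and $\X_T$, Gaussian conditioning gives
\begin{equation}\label{cond}
\X_R^\top\e_T\sim\N\big(\RSS(T)^{1/2}\bb_R/v_T,\ \I-\bb_R\bb_R^\top/v_T\big).
\end{equation}
By Gaussian and chi-square concentration, each claim holds to any fixed accuracy except with probability $e^{-cn}$. A union bound over $\cT_f$ completes the proof.
\end{proof}

Let $p_{\tau,v}(\y\mid\Z)$ denote the density of $\N(\bm0,v\I+\tau\Z\Z^\top)$. Equivalently, it is $\E\phi_v(\y-\Z\bm b)$ with $\bm b\sim\N(\bm0,\tau\I)$.

\begin{lemma}\label{lem:bf}
Fix $c_1>0$, $\rho_0<1$ and $\epsilon>0$. Let $c_1n\le N\le n$, $1\le K\le N$ and $0<\rho\le\rho_0$. Let $\Z$ be an $N\times K$ standard Gaussian matrix, and let $\y=\Z\bm b+\sqrt{1-\rho}\,\bm\varepsilon$ for a fixed $\bm b$ with $\|\bm b\|^2=\rho$. There is $c>0$ such that, for large $n$ and with probability at least $1-e^{-cn}$,
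\[
\left|2\log\frac{p_{\rho/K,\,1-\rho}(\y\mid\Z)}{\phi_1(\y)}-\cI(N,K,\rho)\right|\le\epsilon n .
\]
\end{lemma}

\begin{proof}
Put $\gamma=\rho/(1-\rho)$ and $\bm V=(1-\rho)\I+(\rho/K)\Z\Z^\top$. Twice the log ratio equals
\[
-N\log(1-\rho)-\log\det(\I+\gamma\Z^\top\Z/K)+\|\y\|^2-\y^\top\bm V^{-1}\y .
\]
Here $\|\y\|^2\sim\chi^2_N$. By rotation invariance, we may take $\bm b$ uniform on its sphere. Replace it by the Gaussian vector $\bm b'=\bm b\chi_K/\sqrt K$, with $\chi_K$ independent. The last quadratic form then becomes exactly $\chi^2_N$, and the change satisfies $\|\bm V^{-1/2}\Z(\bm b-\bm b')\|\le|\chi_K-\sqrt K|$. Thus both quadratic forms are within $\epsilon n/4$ of $N$, except with exponentially small probability.

The log determinant is a $\sqrt\gamma$-Lipschitz function of $\Z$, so it concentrates about its mean. The Marchenko--Pastur formula \cite{VS}, in variational form, states that for $K\asymp n$ this mean is
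\begin{equation}\label{MP}
\inf_{0<x\le1}\{N\log(1+\gamma x)+K(x-1-\log x)\}+o(n).
\end{equation}
For $K=o(n)$, Jensen's inequality bounds the mean by $K\log(1+\gamma N/K)=o(n)$, and the infimum in \eqref{MP} is also $o(n)$. Passing to subsequences shows that \eqref{MP} holds uniformly. Substituting $x=1-q$ gives $\cI(N,K,\rho)$.
\end{proof}

\subsection{Proof for Section \ref{sec:risks}}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
We have $\nu_u-u\omega=1-\omega>0$. By \eqref{blow} and continuity, the feasible set is compact, and it contains $(0,0)$. Hence the maximum is attained, and $\ror\le\rst<\infty$.

Since $\psi_\omega(\omega)=\omega(1-\log2)$, the condition $\mu\ge c_*$ is equivalent to $a_*\le\omega$. By \eqref{sandwich}, a feasible pair satisfies $\nu_u\rho\le ua_*$, with strict inequality if $\rho>0$. Therefore
\begin{equation}\label{denom}
\nu_u(1-\rho)\ge1-(1-u)\omega-ua_*\ge1-\delta.
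\end{equation}
This proves $\rst\le\rfa$, and all three risks agree when $a_*\le\omega$.

Suppose that $a_*>\omega$. If $\rho>0$, the first inequality in \eqref{denom} is strict. If $\rho=0$, the left side is at least $1-\omega>1-\delta$. Hence $\rst<\rfa$. Now fix $a\in(\omega,a_*)$ and put $\rho=ua/\nu_u$. By \eqref{sandwich}, $\cI(\nu_u,u\omega,\rho)\le u\psi_\omega\{a/(1-\rho)\}<u\eta$ for small $u>0$. This feasible pair has $\nu_u(1-\rho)=1-\omega-u(a-\omega)$, so $\rst>\ror$.
\end{proof}

\subsection{Proofs for Section \ref{sec:theory}}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
\textbf{Part I: False selections.} Fix positive integers $k_1,\dots,k_J$ with sum $M\le G$. Consider the auxiliary run that, at stage $t$, adds every group with $B_g\ge\lambda_{k_t}$. We set $B_g=0$ if the residual is zero. For distinct null groups $g_1,\dots,g_f$ and any stages $t_1,\dots,t_f$, we claim that
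\begin{equation}\label{joint}
\PP(g_i\text{ is added at stage }t_i\text{ for all }i)\le\prod_{i=1}^f\exp(-\lambda_{k_{t_i}}).
\end{equation}
To see this, modify the run by forcing each $g_i$ to enter at stage $t_i$ and not earlier. On the event in \eqref{joint}, the two runs agree. In the modified run, the residuals used at stages $1,\dots,t$ do not depend on the matrices $\X_{g_i}$ with $t_i\ge t$. Conditioning stage by stage and applying Lemma \ref{lem:fun}(b) gives \eqref{joint}.

We have $G\sum_te^{-\lambda_{k_t}}\le M/(50\ell_M)$. Summing \eqref{joint} over groups and stages, the auxiliary run selects at least $f$ null groups with probability at most $\{eM/(50\ell_Mf)\}^f$.

Algorithm 1 coincides with the auxiliary run for its own stage sizes, and then $M=|T|$. There are fewer than $2^M$ sequences with sum $M$. If $M>2s$, more than $M/2$ of the selected groups are null. Thus, for fixed $\epsilon\in(0,1)$ and large $n$,
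\[
\PP(|T\setminus S|\ge\epsilon s)\le4^s\Big(\frac{2e}{50\epsilon\ell_{2s}}\Big)^{\epsilon s}+\sum_{M>2s}2^M\Big(\frac{2e}{50\log50}\Big)^{M/2}\to0,
\]
because $\ell_{2s}\to\infty$. Hence there is a deterministic $f=o(s)$ such that the final model lies in $\cT_f$ with high probability.

\medskip\noindent\textbf{Part II: Omitted signal.} Work on this event and on that of Lemma \ref{lem:ls}. If $v_T=0$, then $\widehat\bb{}^T=\bb$. Otherwise the algorithm stopped in Step 2, so the $k$th largest $B_g$ over $g\in R$ is less than $\lambda_k$ for every $k$.

For $k\le s$ and $L\ge1$, we have $\lambda_k\le L+\log L+2\log(50s/k)$. Therefore $\sum_{k\le|R|}\lambda_k\le|R|L+o(n)$. By Lemma \ref{lem:fun}(a),
\[
\sum_{g\in R}(z_g-m)\le\sum_{k\le|R|}\alpha(m,2\lambda_k)\le\alpha\Big(m|R|,\,2\sum_{k\le|R|}\lambda_k\Big)\le nua_*+o(n).
\]
With high probability $\max_{g\in S}\|\X_g\|^2\le(1+o(1))n$, and then $z_g\ge(1-o(1))\|\X_g^\top\e_T\|^2$ for $g\in R$. Comparison with \eqref{score} gives $\nu_u\rho_T\le ua_*+o(1)$. Consequently,
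\[
\nu_u(1-\rho_T)\ge1-(1-u)\omega-ua_*-o(1)\ge1-\delta-o(1).
\]
If $\sigma=0$, then $\rho_T=1$, which contradicts $\delta<1$. So in that case $v_T=0$. If $\sigma>0$, then $v_T=\sigma^2/(1-\rho_T)$, and \eqref{loss} proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
Choose $\epsilon'\in(0,1/2)$ with $(c_*+\epsilon)\psi_1(1-2\epsilon')>2$. For a proper subset $T$ of $S$, we have $\rho_T=1$. By \eqref{cond}, $\|\X_R^\top\e_T\|^2$ is then chi-square with $n_T+m|R|-1\ge2m|R|-1$ degrees of freedom. It is below $(2-\epsilon')m|R|$ with probability at most $e^{-cm|R|}$, and $\sum_{j\ge1}s^je^{-cmj}\to0$. Also $\max_{g\in S}\|\X_g\|^2\le(1+o(1))n$ with high probability. Hence, with high probability, $\max_{g\in R}z_g>(2-2\epsilon')m$ for all such $T$.

As in \cite{TG}, consider the run restricted to $S$. Its $s$ residuals are independent of the null groups. By Lemma \ref{lem:fun}(b), some null group reaches $(2-2\epsilon')m$ along this run with probability at most $sG\exp\{-m\psi_1(1-2\epsilon')/2\}\to0$. The unrestricted run therefore selects $S$ with high probability, and $\X_S$ has full column rank.
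\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Take $\sigma=1$. If $\eta=0$, the upper bound follows from Theorem \ref{thm:fast} and Proposition \ref{prop:compare}. We therefore assume $\eta>0$ in Parts I and II.

\medskip\noindent\textbf{Part I: Initial model.} Let $T_0$ minimize $\log\RSS(T)+C_0|T|/s$ over $|T|\le s$, where $C_0$ is a large constant. Fix $A\subset S$ and a set $F$ of $j\ge1$ null groups with $|A|+j\le s$. The ratio $Q=\RSS(A\cup F)/\RSS(A)$ is $\mathrm{Beta}(a,mj/2)$ with $a\ge(n-sm)/2$. The beta integral gives $\E Q^{-a/2}\le2^{mj}$. Hence
\[
\PP(-\log Q\ge C_0j/s)\le2^{mj}\exp\{-C_0j(n-sm)/(4s)\}.
\]
There are at most $e^{2s+jL}$ such pairs $(A,F)$, and $m+L=O(n/s)$. Compare $T_0$ with $T_0\cap S$. For large $C_0$, this gives $\PP(|T_0\setminus S|=j)\le e^{2s-jn/s}$. Thus $T_0\in\cT_{f_0}$ with high probability, where $f_0=\lceil4s^2/n\rceil=o(s)$.

Comparing $T_0$ with $S$ gives $\RSS(T_0)\le e^{C_0}\RSS(S)$. By \eqref{rss}, $v_{T_0}$ is bounded by a constant with high probability. The same bound holds for every larger model, so $\rho_T\le\rho_0<1$ for all $T\supset T_0$.

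\medskip\noindent\textbf{Part II: Exhaustive spike-and-slab stages.} Given $T$, express $\Pj_T^\perp\Y$ and $\Pj_T^\perp\X_g$ in an orthonormal basis of the range of $\Pj_T^\perp$. Call the results $\y$ and $\Z_g$. For fixed $T$, the $\Z_g$ with $g\notin T$ are independent standard Gaussian matrices, and $\y-\Z_R\bb_R$ is independent standard Gaussian noise. For $U$ disjoint from $T$, define the marginal likelihood
\[
M_T(U)=\int_0^\infty\!\!\int_0^\infty p_{\tau,v}(\y\mid\Z_U)\,e^{-\tau}\,dv\,d\tau .
\]
Fix $\epsilon>0$ and start from $T_0$. At each stage, maximize
\[
\log\{M_T(U)/M_T(\emptyset)\}-(1+\epsilon)L|U|
\]
over $|U|\le s$. If the maximum exceeds $\epsilon n$, add the maximizer to $T$. Otherwise stop and return $\widehat\bb{}^T$.

We first bound the false selections. Fix $T$, a set $A\subset R$, and a set $F$ of null groups outside $T$. Averaging over $\Z_F$ turns $\Z_F\bm b_F$ into Gaussian noise of variance $\|\bm b_F\|^2$, which shifts $v$ upwards. Since the measure on $v$ is Lebesgue measure,
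\[
\E\{M_T(A\cup F)\mid\y,\Z_A\}\le M_T(A).
\]
If $A\cup F$ is the maximizer, then $M_T(A\cup F)\ge e^{(1+\epsilon)L|F|}M_T(A)$. By Markov's inequality, this happens for some $T\in\cT_f$, some $A$ and some $F$ of size $j$ with probability at most $|\cT_f|e^{2s-\epsilon Lj}$. Since $n\asymp sL$, a stage that starts with $o(s)$ null groups ends with $o(s)$ null groups, with high probability. By induction, this holds for any fixed number of stages.

Next we bound the number of stages. We have $p_{\tau,v}(\y\mid\Z_U)\le(2\pi v)^{-n_T/2}e^{-\RSS(T\cup U)/(2v)}$, with equality for $U=\emptyset$. Integrating gives
\[
M_T(U)/M_T(\emptyset)\le\{\RSS(T)/\RSS(T\cup U)\}^{n_T/2-1}.
\]
Each accepted stage therefore divides $\RSS$ by at least $e^{2\epsilon}$. By \eqref{rss}, $\RSS/n$ stays between two positive constants as long as there are $o(s)$ null groups. So, with high probability, the procedure stops after $O(1/\epsilon)$ stages, at a model $T\in\cT_f$ with $f=o(s)$.

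We now show that this model satisfies
\begin{equation}\label{almost}
\cI(\nu_u,u\omega,\rho_T)\le u\eta+(2+\eta)\epsilon+o(1).
\end{equation}
This is immediate if $\|\bb_R\|^2<1/n$. Otherwise put $\tau_0=\|\bb_R\|^2/(m|R|)$. Restrict the integral to $\tau/\tau_0\in[1,1+1/n]$ and $v\in[1,1+1/n]$. There $p_{\tau,v}\ge e^{-1/2}p_{\tau_0,1}$, so $M_T(R)\ge n^{-O(1)}p_{\tau_0,1}(\y\mid\Z_R)$. Stirling's formula and \eqref{rss} give $M_T(\emptyset)=e^{o(n)}\phi_{v_T}(\y)$. Apply Lemma \ref{lem:bf} to $\y/\sqrt{v_T}$, with a union bound over those $T\in\cT_f$ that have $\rho_T\le\rho_0$. We obtain
\[
2\log\{M_T(R)/M_T(\emptyset)\}\ge n\,\cI(\nu_u,u\omega,\rho_T)-o(n).
\]
The stopping rule, applied to $U=R$, now gives \eqref{almost}.

By \eqref{loss}, the loss is $\{\nu_u(1-\rho_T)\}^{-1}-1+o(1)$. By \eqref{blow} and compactness, its maximum subject to \eqref{almost} tends to $\rst$ as $n\to\infty$ and then $\epsilon\to0$. Letting $\epsilon$ decrease slowly with $n$ proves the upper bound.

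\medskip\noindent\textbf{Part III: Groups that stay hidden.} For the lower bound, first let $\eta>0$. Fix $u>0$ and $\rho>0$ with
\[
\Delta:=u\eta-\cI(\nu_u,u\omega,\rho)>0.
\]
By Lemma \ref{lem:fun}(c), such pairs are dense in the feasible set. Let $k=\lceil us\rceil$, and fix a set $T$ of $s-k$ groups. Draw $R$ uniformly among the $k$-subsets of $T^c$. Draw the $\bb_g$, $g\in R$, independently and uniformly from the sphere of squared radius $\rho/\{k(1-\rho)\}$. The other groups in $T^c$ are zero.

Project out $\X_T$ as in Part II and multiply the response by $\sqrt{1-\rho}$. This gives
\[
\y=\Z_R\bm b_R+\sqrt{1-\rho}\,\bm\varepsilon,\qquad \|\bm b_g\|^2=\rho/k .
\]
Let $(R',\bm b')$ be an independent draw from the posterior given $(\Z,\y)$. We claim that $|R\cap R'|/k\to0$ in probability. The argument is a version of the planting method; compare \cite{RXZ}.

Let $\bar p(\y\mid\Z)$ be the marginal density of $\y$. For $A\subset R$, the posterior probability that $R'\cap R=A$ is $D_A/\bar p(\y\mid\Z)$. Here $D_A$ is the prior integral of $\phi_{1-\rho}(\y-\Z\bm b')$ over that event. Write $|A|=tk$ with $t>0$. The event has prior probability at most $(s/G)^{tk}$. Averaging over the columns outside $R$ therefore gives
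\[
\E(D_A\mid R,\bm b,\Z_R,\y)\le e^{-tkL}\,\E_{\bm b_A'}\phi_{1-t\rho}(\y-\Z_A\bm b_A'),
\]
where $\bm b_A'$ is uniform on a product of spheres.

We compare this prior with a Gaussian one. Multiply each $\bm b_g'$ by an independent $\chi_m/\sqrt m$. All the multipliers lie within $\epsilon$ of one with probability at least $c_\epsilon^k=e^{-o(n)}$, where $c_\epsilon>0$ does not depend on $m$. With high probability $\|\Z_R\|+\|\y\|=O(\sqrt n)$, and then such multipliers change the log density by $O(\epsilon n)$. Since $\epsilon$ is arbitrary,
\[
\E_{\bm b_A'}\phi_{1-t\rho}(\y-\Z_A\bm b_A')\le e^{o(n)}p_{\rho/(mk),\,1-t\rho}(\y\mid\Z_A).
\]
Now $\y-\Z_A\bm b_A$ is $\N(\bm0,(1-t\rho)\I)$ and is independent of $\Z_A$. Lemma \ref{lem:bf} thus applies, simultaneously for all $2^k=e^{o(n)}$ sets $A$. Together with Lemma \ref{lem:fun}(c), it shows that with high probability
\[
\frac{\E(D_A\mid R,\bm b,\Z_R,\y)}{\phi_1(\y)}\le\exp\Big[\frac n2\{\cI(\nu_u,tu\omega,t\rho)-tu\eta\}+o(n)\Big]\le e^{-nt\Delta/2+o(n)}.
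\]
For the denominator, $\PP\{\bar p(\y\mid\Z)\le e^{-\sqrt n}\phi_1(\y)\}\le e^{-\sqrt n}$. Sum over the sets $A$ with $t\ge t_0$, for any fixed $t_0>0$, and apply Markov's inequality. This proves the claim. In particular, $|\langle\bm b,\bm b'\rangle|\le\rho|R\cap R'|/k\to0$ in probability.

\medskip\noindent\textbf{Part IV: The lower bound.} Give $\bb_T$ the prior $\N(\bm0,h\I)$. With $\bm W=\X_R\bb_R+\bm\varepsilon$, we have
\[
\bb-\widehat\bb{}^T=\bm\xi:=(-\X_T^+\bm W,\ \bb_{T^c}).
\]
The data are equivalent to $(\X,\y,\widehat\bb{}^T)$. For fixed $n$, as $h\to\infty$, the vector $\widehat\bb{}^T$ becomes independent of $(\X,\y,\bm\xi)$ in total variation. It therefore suffices to bound the loss of a randomized estimator $\widehat{\bm\xi}$ based on $(\X,\y)$. By \eqref{loss}, $\|\bm\xi\|^2\to\{\nu_u(1-\rho)\}^{-1}-1$ in probability.

Let $\bm\xi'$ be an independent posterior draw. The posterior of $\bb_{T^c}$ depends only on $(\Z,\y)$. Given $\X_T$, the projections $\Pj_T\X_{T^c}$, $\Pj_T\bm\varepsilon$ and $\Pj_T\bm\varepsilon'$ are thus independent of $(\bb_{T^c},\bb_{T^c}')$ and of each other. Conditionally on these coefficients, the coordinates of $(\Pj_T\bm W,\Pj_T\bm W')$ in an orthonormal basis are i.i.d.\ Gaussian pairs. They have bounded variances and covariance $\langle\bb_{T^c},\bb_{T^c}'\rangle$, which tends to zero by Part III. Since $\|\X_T^+\|^2=O(1/n)$ with high probability, we get $\langle\bm\xi,\bm\xi'\rangle\to0$ in probability.

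It follows that $\langle\e,\bm\xi\rangle\to0$ in probability for every unit vector $\e$ computed from the data. Otherwise, after changing the sign of $\e$ and passing to a subsequence, $\PP(\langle\e,\bm\xi\rangle\ge c)\ge c$ for some $c>0$. By Jensen's inequality, $J$ independent posterior draws would all satisfy this inequality with probability at least $c^J$. Their sum would then have norm at least $cJ$. But the draws are asymptotically orthogonal, so this norm is $O(\sqrt J)$ with high probability. For large fixed $J$ this is a contradiction.

Taking $\e$ in the direction of $\widehat{\bm\xi}$ gives $\|\widehat{\bm\xi}-\bm\xi\|^2\ge\|\bm\xi\|^2-\langle\e,\bm\xi\rangle^2$. Optimizing over $(u,\rho)$ proves the lower bound. If $\eta=0$, then $\rst=\ror$, and Part IV applies directly with $R=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
Since $\mu<c_*$, we have $\eta>0$ and $\delta=a_*$. Also $n/s\asymp L$ and $m=O(L)$. Choose $\rho<\min(a_*,1)$ with $\rho/(1-\rho)>r$, and then $c>0$ with $\psi_\omega(\rho)<(1-4c)\eta$.

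Let $\sigma^2=1-\rho$ and $b=\sqrt{\rho/s}$. Draw $S$ uniformly, and put $\bb_g=b\bm\theta_g$ for $g\in S$, with independent uniform unit vectors $\bm\theta_g$. Call the resulting law $\PP$. For some $c_1>0$, the estimator satisfies
\begin{equation}\label{success}
\PP(\|\widehat\bb-\bb\|^2\le\rho-c_1)\to1.
\end{equation}
We will show that, apart from two directions in $\mathbb R^n$, most active groups form an NPCA sample. Their coordinates in those two directions can be hidden among null groups by rejection sampling, in the spirit of \cite{BBH}.

\medskip\noindent\textbf{Part I: Conditioning on the response.} The response $\Y$ is $\N(\bm0,\I_n)$ and is independent of $\bb$. Given $\Y$ and $\bb$, the rows of $\X$ are independent with laws $\N(Y_i\bb,\I-\bb\bb^\top)$. Put $\bm w_g=\X_g^\top\Y/\|\Y\|$ and $A=b^2\|\Y\|^2$. The density of $\sqrt A\,\bm\theta+\N(\bm0,\I_m)$ relative to $\N(\bm0,\I_m)$, for uniform $\bm\theta$, is
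\begin{equation}\label{LR}
\Lambda(\bm w)=e^{-A/2}\,\E_{\bm\theta}\exp(\sqrt A\langle\bm w,\bm\theta\rangle).
\end{equation}
Call a group \emph{typical} if $\Lambda(\bm w_g)\le e^{(1-3c)L}$. For each null group, draw an auxiliary unit vector $\bm\theta_g$ with density proportional to $\exp(\sqrt A\langle\bm w_g,\bm\theta\rangle)$.

For every $g$, let $\bm x_g\in\mathbb R^{n-1}$ be the component of $\X_g\bm\theta_g$ orthogonal to $\Y$. Condition on $S$, $\Y$ and all $(\bm w_g,\bm\theta_g)$. The rows of $(\bm x_g)_{g\in S}$ are then i.i.d.\ $\N(\bm0,\I_s-b^2\one\one^\top)$. The null vectors $\bm x_g$ and all remaining components of $\X$ are independent standard Gaussians.

Let $H$ be a uniform $k$-subset of the typical groups in $S$, or of $S$ if there are too few. Put $O=S\setminus H$, and condition also on $(\bm x_g)_{g\in O}$. Every column $\bm x_g$ with $g\in H$ now has mean
\[
\bm\zeta=-\frac{b^2}{1-(s-k)b^2}\sum_{g\in O}\bm x_g ,
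\]
and the rows of $(\bm x_g)_{g\in H}$ have covariance $\I_k-\vartheta\one\one^\top/k$. Moreover, $\E\|\bm\zeta\|^2=O\{(s-k)n/s^2\}=o(L)$.

For $g\notin O$, split $\bm x_g$ into the scalar $t_g=\langle\bm x_g,\bm\zeta\rangle/\|\bm\zeta\|$ and the orthogonal part $\widetilde{\bm x}_g\in\mathbb R^{n-2}$. Given all other variables, the columns $\widetilde{\bm x}_g$ form an NPCA sample with support $H$ and strength $\vartheta$.

\medskip\noindent\textbf{Part II: A contiguous law.} In this sequential description, $\bm w_S$ has conditional covariance $\I-\bb_S\bb_S^\top$, and $(t_g)_{g\in H}$ has conditional covariance $\I-\vartheta\one\one^\top/k$. Define $\PP^\circ$ by replacing these two covariances with the identity. All other conditional laws are unchanged.

Each replacement alters the variance of a single Gaussian coordinate. Hence $d\PP/d\PP^\circ\ge\exp\{-C(\xi_1^2+\xi_2^2)\}$, where $\xi_1,\xi_2$ are standard normal under $\PP^\circ$. For every event $E$ and every $x>0$,
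\[
\PP^\circ(E)\le\PP^\circ(\xi_1^2+\xi_2^2>x)+e^{Cx}\PP(E).
\]
So \eqref{success} also holds under $\PP^\circ$.

\medskip\noindent\textbf{Part III: Most active groups are typical.} Work under $\PP^\circ$, and condition on $\Y$ with $\|\Y\|^2=(1+o(1))n$. The pairs $(\bm w_g,\bm\theta_g)$, $g\in S$, are i.i.d. For fixed $\epsilon>0$, each satisfies $\|\bm w_g\|^2\le(\rho+\omega+\epsilon)n/s$ except with probability $e^{-c_\epsilon L}$.

The spherical cap bound $\PP(\theta_1\ge x)\le(1-x^2)^{(m-1)/2}$ and integration by parts give
\[
2\log\Lambda(\bm w)\le-A+\sup_{0\le x<1}\{2x\sqrt A\|\bm w\|+(m-1)\log(1-x^2)\}+2\log(1+\sqrt A\|\bm w\|).
\]
We have $As/n\to\rho$ and $(m-1)s/n\to\omega$. Optimizing at $x^2=\rho/(\rho+\omega)$ shows that
\[
-\rho+\sup_{0\le x<1}\{2x\sqrt{\rho(\rho+\omega)}+\omega\log(1-x^2)\}=\psi_\omega(\rho)<(1-4c)\eta .
\]
By continuity, for small $\epsilon$ and large $n$, the norm bound on $\bm w_g$ implies that $g$ is typical. By Markov's inequality, at least $k$ active groups are typical, except with probability $Le^{-c_\epsilon L}\to0$.

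\medskip\noindent\textbf{Part IV: Decoys.} Condition on this event, on $\Y$, and on $O$ and its variables, with $\|\bm\zeta\|^2=o(L)$. The null triples $(\bm w_g,\bm\theta_g,t_g)$ are i.i.d.\ with some law $Q_0$. The triples in $H$ are i.i.d., and their density relative to $Q_0$ is proportional to
\[
\Lambda(\bm w)\,\mathbb I\{\Lambda(\bm w)\le e^{(1-3c)L}\}\exp(\|\bm\zeta\|t-\|\bm\zeta\|^2/2).
\]
For $g\in H$ we have $t_g\sim\N(\|\bm\zeta\|,1)$. Thus $\|\bm\zeta\|t_g>cL$ has probability at most $\exp\{-c^2L^2/(8\|\bm\zeta\|^2)\}$. This is $o(1/s)$, because $\log s=O(L)$. Conditioning every triple in $H$ on $\|\bm\zeta\|t_g\le cL$ therefore changes the law by $o(1)$ in total variation. Call the resulting law of one triple $Q_1$.

Mark each null group independently with probability
\[
e^{-(1-2c)L}\,\Lambda(\bm w_g)\,e^{\|\bm\zeta\|t_g-\|\bm\zeta\|^2/2}\ \mathbb I\{g\text{ is typical},\ \|\bm\zeta\|t_g\le cL\}\le1 .
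\]
The marked triples have law $Q_1$. Their number is binomial with mean $(1-o(1))se^{2cL}$, so it exceeds $p$ with high probability. Choose $p-k$ marked groups at random, and let $\mathcal C$ be their union with $H$.

The triples in $\mathcal C$ are i.i.d.\ $Q_1$, whichever subset $H$ is, and the construction is symmetric in the group labels. Consequently, $H$ is a uniform $k$-subset of $\mathcal C$, conditionally on
\[
\mathcal D=\big(\Y,\ O,\ (\bm w_g,\bm\theta_g,\bm x_g)_{g\in O},\ \mathcal C,\ (\bm w_g,\bm\theta_g,t_g)_{g\notin O}\big).
\]
Given $\mathcal D$, the matrix $(\widetilde{\bm x}_g)_{g\in\mathcal C}$ is therefore an instance of $\mathrm{NPCA}(n-2,p,k,\vartheta)$.

\medskip\noindent\textbf{Part V: The reduction.} Given an NPCA instance, simulate $\mathcal D$ independently by the construction above, and discard the simulated $H$. Use the $p$ input columns as $(\widetilde{\bm x}_g)_{g\in\mathcal C}$. Fill in all unspecified components of $\X$ with fresh standard Gaussians. This takes time polynomial in $n$ and $G$, and hence in $p$.

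Now let $H$ denote the support of the input spike. Put $\bb_g=b\bm\theta_g$ on $O\cup H$ and $\bb_g=\bm0$ elsewhere. By Part IV, the law of $(\X,\Y,\bb)$ is within $o(1)$ of $\PP^\circ$ in total variation. Run the estimator and set $\widehat v_g=\langle\widehat\bb_g,\bm\theta_g\rangle$ for $g\in\mathcal C$. With high probability,
\[
\|\widehat{\bm v}-b\one_H\|^2\le\|\widehat\bb-\bb\|^2\le\rho-c_1,\qquad\text{while}\qquad\|b\one_H\|^2\to\rho .
\]
The squared cosine between $\widehat{\bm v}$ and $\one_H$ is thus at least $c_1/\rho-o(1)$. Normalizing $\widehat{\bm v}$ gives weak recovery.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Theorem \ref{thm:fast} gives the upper bound when $\rfa$ is finite. The lower bound is Theorem \ref{thm:minimax} if $\mu\ge c_*$, and Theorem \ref{thm:reduction} with \ref{H} otherwise. The last claim is Proposition \ref{prop:compare}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lowdeg}]
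Write $(1-x)^{-N/2}=\sum_id_ix^i$, where $d_i\ge0$. By \cite{BKW}, the squared norm equals
\[
\E\sum_{i\le D/2}d_i(\vartheta J/k)^{2i},
\]
where $J$ is the overlap of two independent supports. The event $J=0$ contributes at most one, and $\PP(J=j)\le(k^2/p)^j\le p^{-2cj}$.

For a small fixed $\epsilon$ and $1\le j\le\epsilon k$, the sum is at most $\exp(Nj^2/k^2)\le p^{cj}$. For $j>\epsilon k$, it is at most $x^{-D/2}(1-x)^{-N/2}$ for every $x\in(0,1)$. With a small fixed $x$, this is eventually at most $p^{c\epsilon k}\le p^{cj}$. The squared norm is therefore between $1$ and $1+\sum_{j\ge1}p^{-cj}$.
\end{proof}

\end{document}
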